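\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Variable-length feedback codes for positive ergodic unifilar channels with a reset input: a short proof of the error-exponent lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burnashev's theorem gives the error exponent of variable-length feedback codes on a memoryless channel as a linear function of the rate.
Anastasopoulos and Wu proposed a two-stage scheme for strictly positive, ergodic unifilar channels with an input that resets the state, and conjectured that it attains the analogous exponent $\tilde C_1(1-\overline R/C)$.
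We prove their inequality for this scheme on every such channel, with a suitable choice of the scheme's two parameters.
The threshold for entering the second stage is taken small.
The first-stage policy may be any capacity-achieving policy that is ergodic and continuous in the belief, or an optimal policy of a slightly discounted capacity problem, which always exists.
Two examples show that the inequality can fail if either parameter is left unrestricted.
The proof divides the channel uses into classes and counts them with three telescoping sums.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Variable-length coding with noiseless feedback is well understood for discrete memoryless channels (DMCs).
Burnashev~\cite{Bu76} found the optimal error exponent and attained it with a sequential scheme, related to that of Horstein~\cite{Ho63}, which first singles out a likely message and then tests it.
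Yamamoto and Itoh~\cite{YaIt79} reached the same exponent by combining a block code with a confirmation phase, and Berlin et al.~\cite{BeNaRiTe09} shortened the converse.
Deterministic sequential schemes were analyzed in~\cite{NaJaWi15}.
Sharper bounds were obtained in~\cite{YaPaAnWe21,Ya26} by accounting separately for communication, confirmation and recovery from a failed confirmation.

Less is known when the channel has memory.
Como, Y\"uksel and Tatikonda~\cite{CoYuTa09} determined the exponent for Markov channels whose state is seen at both ends.
In a unifilar channel the receiver does not in general see the state, and Permuter et al.~\cite{PeCuVaWe08} expressed the feedback capacity as the value of a Markov decision process (MDP) on the receiver's belief.
Upper bounds on the exponent appear in~\cite{AnWu17b,HeAnPr22}.
Anastasopoulos and Wu~\cite{AnWu17a} extended Burnashev's scheme to unifilar channels.
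For strictly positive, ergodic channels with a reset input they stated a matching lower bound as their Conjecture~1.
Their argument is incomplete because the belief produced by the code is not the Markov chain that defines the capacity.
We know of no later proof.

In this paper we prove the conjectured inequality for the same channels, the same scheme and the same stopping time.
The scheme has two parameters, a first-stage input policy and a posterior threshold $p_0$ at which the second stage begins.
We take $p_0$ small, whereas the argument in~\cite{AnWu17a} takes it close to one.
We also ask that the policy satisfy a Bellman inequality with a continuous potential.
Such a policy always exists, and the optimal policies of~\cite{AnWu17a} qualify whenever they are continuous in the belief.
Neither restriction can simply be dropped: we give a channel on which the scheme may never stop if the threshold is high or the optimal policy is arbitrary.

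The small threshold is what makes the proof short.
Throughout the first stage every message is light, so the code realizes the desired input distribution up to a small rounding error.
The Bellman inequality holds at every belief, so it can be applied afresh at each step, and the errors do not accumulate.
The price is that wrong messages get tested, and a bounded submartingale shows that this takes bounded expected time.
We therefore need no comparison of two belief processes, no multi-step drift of the log-likelihood ratio, and no stopping-time lemma from~\cite{BuZi75}.
Two hypotheses of~\cite{AnWu17a} also become unnecessary: common randomness, and the condition that the reverse divergence rate $\tilde C_1^*$ exceed the capacity.

Several ingredients come from earlier work.
The scheme is that of~\cite{Bu76,AnWu17a}, and separate accounting of the stages is used for DMCs in~\cite{YaPaAnWe21,Ya26}.
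Following the message entropy up to a posterior threshold is part of the converse in~\cite{BeNaRiTe09}.
Sabag, Permuter and Kashyap~\cite{SaPeKa17} achieve the capacity of an input-constrained channel by using posterior matching only to raise the true message to a constant mass, and then resolving a list.
Bellman inequalities and discounting are standard MDP tools~\cite{Ar93,Pu94}.

Section~\ref{sec:model} states the assumptions and section~\ref{sec:transmission} recalls the scheme.
Section~\ref{sec:analysis} gives the three counts and the theorem.
Section~\ref{sec:example} examines the choice of parameters, and section~\ref{sec:conclusions} concludes.
The proofs are in the appendices.

\section{Channel Model and preliminaries}
\label{sec:model}

The input, output and state alphabets $\cX,\cY,\cS$ are finite.
At step $t$ the output $Y_t$ is drawn from $Q(\cdot|X_t,S_t)$ and fed back to the transmitter, and the state becomes $S_{t+1}=g(S_t,X_t,Y_t)$.
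Both ends know $S_1$.
Logarithms are to base two, $\cP(\cdot)$ denotes a probability simplex, $\delta_s$ is a point mass, and $\spn(h)=\max h-\min h$.

Suppose that $(S,X)$ has law $\mu\in\cP(\cS\times\cX)$ and produces the output $Y$.
Let $P_\mu$ be the law of $Y$, let $I(\mu)=I(S,X;Y)$, and let $\phi(\mu,y)$ be the law of the next state given $Y=y$.
For a function $h$ on $\cP(\cS)$ put
\begin{equation}
F_h(\mu)=I(\mu)+\sum_y P_\mu(y)\,h(\phi(\mu,y)).
\end{equation}
A belief $b\in\cP(\cS)$ and a kernel $u(x|s)$ give the joint law $(bu)(s,x)=b(s)u(x|s)$.
The capacity formula of~\cite{PeCuVaWe08} is
\begin{equation}\label{eq:capacity}
C=\lim_{n\to\infty}\frac{J_n(\delta_s)}{n},\qquad\text{where}\quad J_0=0,\quad J_{n+1}(b)=\max_u F_{J_n}(bu),
\end{equation}
and $s$ is the initial state.
Indeed, by backward induction, $J_n(\delta_s)$ is the maximum of $\sum_{t\le n}I(X_t,S_t;Y_t|Y^{t-1},S_1=s)$ over the input laws $p(x_t|s_t,y^{t-1})$.

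A \emph{policy} assigns a kernel $u_b$ to each belief $b$.
Its belief chain moves from $b$ to $\phi(bu_b,y)$ with probability $P_{bu_b}(y)$.
We call the policy a \emph{maximizer} if this chain has a unique stationary law, under which $I(bu_b)$ has mean $C$.
These are the policies $P_{X|SB}$ of~\cite{AnWu17a}.

The constant $\tilde C_1$ is the largest long-run average reward of a finite MDP on pairs of states $z=(s^0,s^1)$~\cite{AnWu17b}.
An action is a pair of inputs $(x^0,x^1)$, and its reward is $D(Q(\cdot|x^0,s^0)\|Q(\cdot|x^1,s^1))$.
An output $y$ is drawn from $Q(\cdot|x^0,s^0)$, and each $s^j$ moves to $g(s^j,x^j,y)$.
Fix an optimal stationary rule $(X^0[z],X^1[z])$.
Under this rule, write $Q^j_z=Q(\cdot|X^j[z],s^j)$ and let $\psi(z,y)$ be the next pair.

We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] \emph{Positivity.} $Q(y|x,s)\ge q>0$ for all $y,x,s$.
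\item[(A2)] \emph{Reset input.} There are maps $X^*$ and $g'$ with $g(s,X^*(s),y)=g'(y)$ for all $s,y$.
\item[(A3)] \emph{Ergodicity.} The limit in~\eqref{eq:capacity} is the same number $C>0$ for every $s$, and the rule $(X^0,X^1)$ earns the average reward $\tilde C_1>0$ from every initial pair.
\end{itemize}
This is the setting of the conjecture in~\cite{AnWu17a}.
Ergodicity is assumed there without a formal definition, and (A3) is all that we need of it.

By (A1), $P_\mu(y)\ge q$, so $F_h$ is uniformly continuous whenever $h$ is continuous.
By (A3), there is a function $f$ on $\cS^2$ that solves the Poisson equation
\begin{equation}\label{eq:poisson}
D(Q^0_z\|Q^1_z)+\sum_y Q^0_z(y)f(\psi(z,y))=f(z)+\tilde C_1\qquad\text{for all }z.
\end{equation}
Here we use the elementary fact that, for a finite stochastic matrix $A$, a vector $v$ lies in the range of $\mathrm{Id}-A$ if and only if $\frac1n\sum_{k<n}A^kv\to0$~\cite[App.~A]{Pu94}.

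For the first stage we use an inequality of the same form.
A policy \emph{sustains the rate} $\rho$ if there is a continuous $h$ on $\cP(\cS)$ such that
\begin{equation}\label{eq:sustain}
F_h(bu_b)\ge h(b)+\rho\qquad\text{for all }b.
\end{equation}
The policy itself may be discontinuous.

\begin{lemma}\label{lemma:policy}
Under (A1)--(A3), every rate $0<\rho<C$ is sustained by
\begin{itemize}
\item[(a)] an optimal policy of the capacity MDP with a discount factor close enough to one, and
\item[(b)] every maximizer that is continuous in $b$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{proof:policy}.
\end{IEEEproof}

\section{Transmission scheme}
\label{sec:transmission}

We recall the scheme to which the conjecture refers~\cite[Secs.~III-A and III-C]{AnWu17a}.
The message $W$ is uniform on $M=2^K$ values, with $K\ge1$, and $P_e\in(0,1/2]$ is the target error probability.
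Both ends keep, for each message $i$, its posterior probability $\Pi_t(i)$ after $t$ steps and the state $S^i_t$ that it would have produced.
At step $t$ they assign an input $X^i_t$ to every message, the transmitter sends $X^W_t$, and they update
\begin{equation}\label{eq:bayes}
\Pi_t(i)=\frac{\Pi_{t-1}(i)Q(Y_t|X^i_t,S^i_t)}{\sum_j\Pi_{t-1}(j)Q(Y_t|X^j_t,S^j_t)},
\qquad S^i_{t+1}=g(S^i_t,X^i_t,Y_t).
\end{equation}
The receiver's belief about $S_t$ is $\hat B_{t-1}(s)=\sum_{i:S^i_t=s}\Pi_{t-1}(i)$.

\subsection{First stage}

Step $t$ belongs to the first stage if $\max_i\Pi_{t-1}(i)\le p_0$.
Let $b=\hat B_{t-1}$.
For each state $s$, cut the interval $[0,b(s)]$ in two ways: into message intervals of lengths $\Pi_{t-1}(i)$, one for each $i$ with $S^i_t=s$, and into input intervals of lengths $b(s)u_b(x|s)$.
Each message receives an input whose interval overlaps its own in positive length.

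In~\cite{AnWu17a} the input is drawn with probability proportional to the overlap, using common randomness that is independent of the message and the channel noise.
Our constants do not depend on how this choice is made.
We therefore fix the realization of the common randomness, so that all assignments at step $t$ are functions of $Y^{t-1}$.
The bounds on expected time and error probability pass to the randomized scheme by averaging.

\subsection{Second stage}

All other steps belong to the second stage, and they are grouped into \emph{tests}.
If $\max_i\Pi_{t-1}(i)>p_0$ and no test is in progress, a test begins, with a most likely message as its \emph{candidate} $\hat W$.
Its first step is a \emph{reset}: every message receives $X^*(S^i_t)$, so that all messages then have the state $g'(Y_t)$.

At each later step of the test, the candidate has some state $s^0$ and all other messages share a state $s^1$.
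With $Z_t=(s^0,s^1)$, the candidate receives $X^0[Z_t]$ and the others receive $X^1[Z_t]$, so that $Z_{t+1}=\psi(Z_t,Y_t)$.
The test keeps its candidate, and it ends as soon as $\Pi_t(\hat W)\le p_0$.
We call it \emph{true} if $\hat W=W$ and \emph{false} otherwise.

The receiver decodes at the first time $T_{max}$ at which some posterior exceeds $1-P_e$, and it outputs that message.
For the analysis we let the scheme run forever and, as in~\cite{AnWu17a}, put
\begin{equation}
L_t=\log\frac{\Pi_t(W)}{1-\Pi_t(W)},\qquad
T=\min\Big\{t: L_t>\log\frac{1-P_e}{P_e}\Big\},\qquad
\overline R=\frac{K}{\EE[T]}.
\end{equation}
Then $1\le T_{max}\le T$.

\section{Error analysis}
\label{sec:analysis}

Over the whole infinite run, let $N$ be the number of tests, $N_{\rm false}$ the number of steps in false tests, and $N_1$ the number of first-stage steps.
Let $N_{\rm true}$ be the number of steps $t\le T$ that lie in true tests and are not resets.
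Each test has one reset, so
\begin{equation}\label{eq:split}
T\le N+N_{\rm false}+N_1+N_{\rm true}.
\end{equation}
We begin with the first two terms.

\begin{lemma}\label{lemma:false}
Assume (A1)--(A3) and $0<p_0\le1/2$.
There is a constant $\kappa_0$, independent of $K$, $P_e$ and the first-stage policy, such that $\EE[N]\le\kappa_0$ and $\EE[N_{\rm false}]\le\kappa_0$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{proof:false}.
\end{IEEEproof}

The reason is that $\sum_i\big(1-\sqrt{1-\Pi_t(i)}\big)$ is a submartingale with values in $[0,1]$, whatever the number of messages.
Testing a candidate raises it at a rate proportional to the probability that the candidate is wrong.

Since the expected number of tests is bounded, we can afford to lose a constant whenever a test begins or ends.
The two stages may thus be measured with different quantities.
We use the message entropy for the first and $L_t$ for the second.

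\begin{lemma}\label{lemma:first}
Assume (A1)--(A3).
Let the policy satisfy~\eqref{eq:sustain} with a continuous $h$, and let $0<\rho'<\rho$.
For all sufficiently small $p_0$, and all $K$,
\begin{equation}
\rho'\,\EE[N_1]\le K+(1+\kappa_0)\spn(h).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{proof:first}.
\end{IEEEproof}

This lemma replaces the step left open in~\cite{AnWu17a}.
It uses nothing about the long-run distribution of $\hat B_t$.

\begin{lemma}\label{lemma:true}
Assume (A1)--(A3) and $0<p_0\le1/2$. Then
\begin{equation}
\tilde C_1\,\EE[N_{\rm true}]\le\log\frac1{P_e}+\log\frac1{qp_0}+\kappa_0\spn(f).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{proof:true}.
\end{IEEEproof}

Adding the bounds gives the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $\epsilon>0$.
Use any first-stage policy that sustains a rate greater than $C/(1+\epsilon)$.
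By Lemma~\ref{lemma:policy} such a policy exists, and every continuous maximizer is one.
For each sufficiently small $p_0$ there is a constant $\kappa$ such that, for all $K\ge1$ and $0<P_e\le1/2$, the error probability is at most $P_e$ and
\begin{equation}\label{eq:time}
\EE[T]\le(1+\epsilon)\frac KC+\frac{\log(1/P_e)}{\tilde C_1}+\kappa.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
-\frac{\log P_e}{\EE[T]}\ge\tilde C_1\Big(1-\frac{\overline R}{C}\Big)+U,
\qquad U=-\tilde C_1\Big(\epsilon+\frac{C\kappa}{K}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{proof:main}.
\end{IEEEproof}

Since $U\to-\tilde C_1\epsilon$ as $K\to\infty$, uniformly in $P_e$, inequality~\eqref{eq:main} is the one in~\cite[Conjecture~1]{AnWu17a}.
To operate at a prescribed rate $0<R<C$, take $\epsilon$ small and $K$ large, and choose $P_e$ so that the right side of~\eqref{eq:time} equals $K/R$.
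The rate is then at least $R$, and the exponent is at least $\tilde C_1(1-(1+\epsilon)R/C-\kappa R/K)$.
Under (A1)--(A3) the reliability function is therefore at least $\tilde C_1(1-R/C)$, which meets the upper bound stated in~\cite{AnWu17b}.

\section{Examples}
\label{sec:example}

This section explains the conditions on the two parameters. It is not needed for the proof of Theorem~\ref{thm:main}.

Let $\cS=\cY=\{0,1,2\}$.
An input is a pair $(a,d)\in\cS\times\{\mathrm{on},\mathrm{off}\}$, and the next state is $a$.
If $d=\mathrm{on}$, the output equals the current state with probability $1/2$ and each other symbol with probability $1/4$.
If $d=\mathrm{off}$, the output is uniform.
Any constant input is a reset.

Since $H(Y|X,S)\ge3/2$, we have $C=\log3-3/2$, attained with $a$ uniform and $d=\mathrm{on}$.
The largest divergence between two rows of $Q$ is $1/4$.
The rule $X^0=(0,\mathrm{on})$, $X^1=(1,\mathrm{on})$ attains it after one step from every pair, so $\tilde C_1=1/4$.
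Thus (A1)--(A3) hold.
By symmetry $\tilde C_1^*=1/4>C$, as required in~\cite{AnWu17a}.

Let $\alpha:\cP(\cS)\to[0,1]$ equal one at the uniform belief.
Consider the policy that ignores the state, draws $a$ uniformly, and independently sets $d=\mathrm{on}$ with probability $\alpha(b)$.
Its belief chain reaches the uniform belief in one step and stays there.
Every such policy is therefore a maximizer.

\begin{example}[A maximizer that fails at every threshold]\label{ex:policy}
Let $\alpha$ vanish at all nonuniform beliefs, and let $2^{-K}\le p_0$.
While the message posterior is uniform, the entries of $\hat B_t$ are multiples of $2^{-K}$ and cannot equal $1/3$.
Every message then receives an input with $d=\mathrm{off}$, and the posterior stays uniform.
Hence $T=\infty$.
\end{example}

\begin{example}[A continuous maximizer that fails at high thresholds]
Let $\alpha(b)=\max\{0,\,3-6\max_sb(s)\}$, $p_0\ge2/3$ and $P_e\le1/3$.
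A step at most doubles the odds of a message, so a posterior below $1/2$ is below $2/3$ after the next step.
Once some posterior lies in $[1/2,2/3)$, we have $\max_s\hat B_t(s)\ge1/2$.
Every message then receives $d=\mathrm{off}$, and the posterior never changes again.
No posterior reaches $2/3$, so no test begins and $T=\infty$ for every $K$.
\end{example}

In both examples $\overline R$ and $-\log P_e/\EE[T]$ are zero, so the conjectured inequality fails.

Example~\ref{ex:policy} does not mean that exact optimality of the policy must be given up.
Call the channel \emph{strongly connected} if every state can be reached from every other through some sequence of inputs and outputs.
The binary channels with $g(s,x,y)=s\oplus x\oplus y$ studied in~\cite{AnWu17a} have this property.

\begin{proposition}\label{prop:bellman}
If (A1)--(A3) hold and the channel is strongly connected, then the Bellman equation $C+h(b)=\max_uF_h(bu)$ has a continuous solution.
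\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{proof:bellman}.
\end{IEEEproof}

A policy attaining this maximum earns the average reward $C$ from every belief and sustains the rate $C$.
Theorem~\ref{thm:main} applies to it for every $\epsilon$, whether or not it is continuous.

\section{Conclusions}
\label{sec:conclusions}

On strictly positive, ergodic unifilar channels with a reset input, the scheme of Anastasopoulos and Wu satisfies their conjectured bound when its threshold is small and its policy sustains a rate close to capacity.
Such parameters always exist, and any deterministic rounding can replace the common randomness.
We have not treated channels without a reset input, nor determined on which channels a high threshold also works.

\appendices

\section{Proof of Lemma~\ref{lemma:policy}}
\label{proof:policy}

Define $(\cG h)(b)=\max_uF_h(bu)$ in case (a), and $(\cG h)(b)=F_h(bu_b)$ in case (b).
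In both cases $\cG$ preserves continuity, is monotone, and commutes with the addition of constants.
Fix $r\in(\rho,C)$.
We claim that $\cG^n0\ge nr$ everywhere, for some $n\ge1$.

In case (a), the reset input turns any belief into a point mass.
Hence $(\cG^n0)(b)=J_n(b)\ge\min_sJ_{n-1}(\delta_s)$, and the claim follows from (A3).
In case (b), suppose that for each $n$ there is a belief $b_n$ with $(\cG^n0)(b_n)<nr$.
Average the laws of the first $n$ beliefs of the chain started at $b_n$.
The transitions and the reward are continuous on the compact set $\cP(\cS)$, so a weak limit point of these averages is a stationary law with mean reward at most $r<C$.
This contradicts the definition of a maximizer.

For $0<\beta<1$, the contraction $h\mapsto\cG(\beta h)$ has a continuous fixed point $h$, the discounted value function.
Put $m=\min h$.
Since $I\ge0$, we have $\cG(cv)\ge c\,\cG v$ for $0\le c\le1$, and induction on $k$ gives $h\ge\beta^k(\cG^k0+m)$.
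Taking $k=n$ yields $m\ge\beta^n(nr+m)$.
Because $1-\beta^n\le n(1-\beta)$, it follows that $(1-\beta)m\ge\beta^nr$.

In case (a), let $u_b$ attain the maximum in $\cG(\beta h)(b)$.
In both cases we then have $h(b)=F_{\beta h}(bu_b)$, and so
\begin{equation}
F_h(bu_b)-h(b)=(1-\beta)\sum_yP_{bu_b}(y)\,h(\phi(bu_b,y))\ge(1-\beta)m\ge\beta^nr.
\end{equation}
The right side exceeds $\rho$ when $\beta$ is close to one. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lemma:false}}
\label{proof:false}

Call a pair $z$ \emph{informative} if $Q^0_z\ne Q^1_z$.
Call step $t$ informative if it lies in a test, is not the reset, and has an informative pair $Z_t$.
Let $A_t$ be the event that step $t$ lies in a false test, and let $A'_t\subseteq A_t$ be the event that it is also informative.

\emph{Informative steps of false tests.}
The function $1-\sqrt{1-p}$ is convex and lies between $0$ and $p$, and each $\Pi_t(i)$ is a martingale.
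Thus every term of
\begin{equation}
\Gamma_t=\sum_i\big(1-\sqrt{1-\Pi_t(i)}\big)
\end{equation}
is a submartingale, and $0\le\Gamma_t\le1$.
Consider an informative step with pair $z$ and $p=\Pi_{t-1}(\hat W)>p_0$.
Given $Y^{t-1}$, the output has law $\bar Q=pQ^0_z+(1-p)Q^1_z$, and $1-\Pi_t(\hat W)=(1-p)Q^1_z(Y_t)/\bar Q(Y_t)$.
The candidate's term alone gives
\begin{equation}
\EE[\Gamma_t-\Gamma_{t-1}|Y^{t-1}]\ge\sqrt{1-p}\,\Big(1-\sum_y\sqrt{\bar Q(y)Q^1_z(y)}\Big)\ge\eta\,(1-p).
\end{equation}
Here $\eta$ is the minimum of the large bracket over informative $z$ and $p\in[p_0,1]$.
It is positive by the Cauchy--Schwarz inequality and compactness, since $\bar Q\ne Q^1_z$.
As $1-p$ is the conditional probability that the test is false, taking expectations and summing gives $\sum_tP(A'_t)\le1/\eta$.

\emph{All steps of false tests.}
Put $n=|\cS|^2$.
From every pair, some output word leads to an informative pair; otherwise the average reward from that pair would be zero, contrary to (A3).
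A shortest such word has length less than $n$.
Its symbols are received at uninformative pairs, where the posterior does not change, so the test cannot end on the way.
At a reset, some output does not lower the candidate's posterior, by the martingale property, and the test survives that output.

Thus, from any step of a test, some word of at most $n$ outputs leads to an informative step of the same test.
Each output has probability at least $q$ given $W$ and the past, so $q^nP(A_t)\le\sum_{k=0}^nP(A'_{t+k})$.
Summing over $t$,
\begin{equation}
\EE[N_{\rm false}]\le\frac{n+1}{\eta q^n}.
\end{equation}

\emph{Number of tests.}
Suppose that a test with candidate $\hat W$ begins at step $t\ge2$.
Step $t-1$ was either in the first stage or in a test of a different candidate.
In the first case $\Pi_{t-2}(\hat W)\le p_0\le1-p_0$, and in the second the other candidate had posterior above $p_0$.
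Either way $1-\Pi_{t-2}(\hat W)\ge p_0$.
By~\eqref{eq:bayes}, a step multiplies each posterior by at least $q$, so $1-\Pi_{t-1}(\hat W)\ge qp_0$.
This bound also holds for $t=1$, because $M\ge2$.

Every test is therefore false with conditional probability at least $qp_0$ when it begins.
A false test has at least one step, so $qp_0\EE[N]\le\EE[N_{\rm false}]$.
The lemma follows with $\kappa_0=(n+1)/(\eta p_0q^{n+1})$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lemma:first}}
\label{proof:first}

Let $\mu_t$ be the law of $(S_t,X_t)$ given $Y^{t-1}$, and let $\Delta_t=H(\Pi_{t-1})-H(\Pi_t)$ be the drop in message entropy.
Given $Y^{t-1}$, the pair $(S_t,X_t)$ is a function of $W$, and $Y_t$ depends on $W$ only through this pair.
Hence, at every step of either stage,
\begin{equation}\label{eq:entropy}
\EE[\Delta_t|Y^{t-1}]=I(\mu_t)\ge0,\qquad\hat B_t=\phi(\mu_t,Y_t).
\end{equation}

Now let $t$ be a first-stage step and $b=\hat B_{t-1}$.
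Fix $s$ and $x$.
The union of the message intervals assigned to $x$ differs from the input interval of $x$ only within the message intervals that straddle its two endpoints.
These have length at most $p_0$, so
\begin{equation}
|\mu_t(s,x)-(bu_b)(s,x)|\le2p_0.
\end{equation}
By uniform continuity, $F_h(\mu_t)\ge F_h(bu_b)-(\rho-\rho')$ once $p_0\le1/2$ is small enough, independently of $K$.
With~\eqref{eq:sustain} and~\eqref{eq:entropy} this gives
\begin{equation}
\EE[\Delta_t+h(\hat B_t)-h(\hat B_{t-1})|Y^{t-1}]=F_h(\mu_t)-h(b)\ge\rho'.
\end{equation}

The stage of step $t$ is determined by $Y^{t-1}$, so we may sum this inequality over the first-stage steps $t\le n$ and take expectations.
By~\eqref{eq:entropy}, the terms $\Delta_t$ contribute at most $\sum_{t\le n}\EE[\Delta_t]\le H(\Pi_0)=K$.
The terms in $h$ telescope over each maximal run of first-stage steps, and there are at most $1+N$ such runs.
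By Lemma~\ref{lemma:false} they contribute at most $(1+\kappa_0)\spn(h)$.
Letting $n\to\infty$ completes the proof. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lemma:true}}
\label{proof:true}

Whether step $t$ is counted in $N_{\rm true}$ is determined by $(W,Y^{t-1})$.
At a counted step, $Y_t$ has conditional law $Q^0_{Z_t}$ and
\begin{equation}
L_t-L_{t-1}=\log\frac{Q^0_{Z_t}(Y_t)}{Q^1_{Z_t}(Y_t)}\le\log\frac1q.
\end{equation}
By~\eqref{eq:poisson},
\begin{equation}
\EE[L_t-L_{t-1}+f(\psi(Z_t,Y_t))-f(Z_t)\,|\,W,Y^{t-1}]=\tilde C_1.
\end{equation}

Sum the expression inside this expectation over the counted steps $t\le n$.
These steps form at most one run in each test, and the sum telescopes over each run.
The terms in $f$ add up to at most $N\spn(f)$.

Each run starts with $L>\ell$, where $\ell=\log\frac{p_0}{1-p_0}\ge\log p_0$.
Every run but the last continues to the end of its test, where $L\le\ell$, so its total increment of $L$ is negative.
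The last run ends at some $t\le T$, where $L_t\le L_{t-1}+\log\frac1q\le\log\frac1{P_e}+\log\frac1q$.
The terms in $L$ thus add up to at most $\log\frac1{P_e}+\log\frac1{qp_0}$.
Take expectations, use Lemma~\ref{lemma:false}, and let $n\to\infty$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Insert Lemmas~\ref{lemma:false}--\ref{lemma:true}, with $\rho'=C/(1+\epsilon)$, into~\eqref{eq:split}.
This gives~\eqref{eq:time} with $\kappa$ independent of $K$ and $P_e$.
In particular, $T_{max}\le T$ is almost surely finite.
The decoded message has posterior above $1-P_e$, so the error probability is at most $P_e$.

Dividing~\eqref{eq:time} by $\EE[T]=K/\overline R$ gives
\begin{equation}
-\frac{\log P_e}{\EE[T]}\ge\tilde C_1\Big(1-\frac{\overline R}{C}\Big)-\frac{\overline R}{C}\,\tilde C_1\Big(\epsilon+\frac{C\kappa}{K}\Big).
\end{equation}
This implies~\eqref{eq:main} when $\overline R\le C$.
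When $\overline R>C$, the right side of~\eqref{eq:main} is negative and there is nothing to prove. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:bellman}}
\label{proof:bellman}

We use the vanishing-discount method~\cite{Ar93}.
For $1/2\le\beta<1$, let $h_\beta$ be the fixed point in case (a) of Appendix~\ref{proof:policy}, and let $m_\beta=\min h_\beta$.
Note that $0\le(1-\beta)m_\beta\le\log|\cY|$.

\emph{Shape.}
We claim that $h_\beta$ is concave and $h_\beta-H$ is convex, where $H$ is the entropy on $\cP(\cS)$.
The zero function has both properties, so it suffices to show that $h\mapsto\cG(\beta h)$ preserves them.
For a concave (convex) function $k$, the map $\mu\mapsto\sum_yP_\mu(y)k(\phi(\mu,y))$ is concave (convex), since it is a sum of perspectives of $k$ composed with linear maps.
Hence $F_{\beta h}$ is concave, and its maximum over the laws $\mu$ with state marginal $b$ is concave in $b$.

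Next, $k=\beta h-H=\beta(h-H)-(1-\beta)H$ is convex.
Writing $S'$ for the next state,
\begin{equation}
F_{\beta h}(bu)-H(b)=H(Y,S'|S)-H(Y|S,X)-H(S|Y,S')+\sum_yP_{bu}(y)\,k(\phi(bu,y)).
\end{equation}
For fixed $u$, the first two terms are linear in $b$ and the other two, with their signs, are convex.
The maximum over $u$ is convex, which proves the claim.

\emph{Bounded span.}
For all $b,u,y$, the fixed-point equation and (A1) give $h_\beta(b)\ge\beta m_\beta+\beta q\,[h_\beta(\phi(bu,y))-m_\beta]$.
Hence
\begin{equation}
h_\beta(\phi(bu,y))-m_\beta\le\frac2q\big(h_\beta(b)-m_\beta+\log|\cY|\big).
\end{equation}
From a minimizer of $h_\beta$, a reset and fewer than $|\cS|$ further transitions lead to any given $\delta_s$.
So $h_\beta(\delta_s)-m_\beta$ is bounded uniformly in $\beta$.
Convexity gives $h_\beta(b)\le H(b)+\max_sh_\beta(\delta_s)$, and therefore $\spn(h_\beta)\le\sigma$ for some $\sigma$ independent of $\beta$.

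\emph{Limit.}
If $b=(1-\theta)c+\theta d$ for beliefs $c,d$, the two shape properties give
\begin{equation}
0\le h_\beta(b)-(1-\theta)h_\beta(c)-\theta h_\beta(d)\le H(b)-(1-\theta)H(c)-\theta H(d)\le H_2(\theta),
\end{equation}
where $H_2$ is the binary entropy.
Thus $|h_\beta(b)-h_\beta(c)|\le\theta\sigma+H_2(\theta)$.
Two beliefs at total variation distance $\theta$ have such decompositions with a common $c$, so the functions $h_\beta-m_\beta$ are equicontinuous.

By the Arzel\`a--Ascoli theorem, along some sequence $\beta\to1$ they converge uniformly to a continuous $h$, and $(1-\beta)m_\beta$ converges to some $\lambda$.
The fixed-point equation becomes $\lambda+h=\cG h$.
Iterating gives $|J_n-n\lambda|\le\spn(h)$, so $\lambda=C$. \hfill\IEEEQED

\end{document}
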